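\documentclass[review,authoryear]{elsarticle}

\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pv}{\mathfrak{p}}

\begin{document}

\begin{frontmatter}

\title{Detection Limits of Projection Averaging in Functional Linear and Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A regression model is misspecified exactly when its error has a nonzero integral over some half-space. The test of Chen, Zhang, Zhang and Liang for generalized functional linear models averages over half-spaces instead of searching for one. We determine the cost of this averaging. Consider bounded departures whose integral over some half-space, taken in a nondegenerate direction, has size at least $\delta$. For sub-Gaussian predictors, the identity or logistic link, and suitable tuning, the test detects all of them once $\log n\ge C\Lambda(1/\delta)$, where $\Lambda$ is an explicit function of the covariance eigenvalues. For Gaussian predictors, under a tail condition on the eigenvalues, we prove lower bounds of the same order. They apply to every square integrable kernel at the population level, to all tests of the linear model whose $p$-value averages thresholded polynomials of fixed degree in the responses, and to statistical query tests of the logistic model with polynomial resources. When the eigenvalues are of order $j^{-b}$, the resulting boundary is $\delta\asymp(\log n)^{-(b+1)/2}$. Within these classes only the constant can be improved, although a search over all directions attains a polynomial rate.
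\end{abstract}

\begin{keyword}
Generalized functional linear models\sep Projection averaging\sep Detection boundary\sep Cram\'er--Wold device\sep Lower bounds
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The generalized functional linear model (GFLM) of \citet{James} and \citet{MS} relates a scalar response $Y$ to a random curve $X\in L^2[0,1]$ through
\begin{equation}\label{model}
\E\{Y|X\}=F_\theta(X):=F\big(\alpha+\ip{X}{\beta}\big),\qquad \theta=(\alpha,\beta)\in\mathcal H=\mathbb R\times H^m[0,1].
\end{equation}
Here $F$ is a known link and $H^m$ is the Sobolev space of order $m\ge1$. A goodness-of-fit test examines the hypothesis $H_0$ that \eqref{model} holds for some $\theta$.

Many such tests rest on the Cram\'er--Wold device: an error $e$ has conditional mean zero if and only if $\E\{eI(\ip{\gamma}{X}\le x)\}=0$ for all $\gamma$ and $x$. \citet{Esc} averaged the square of this quantity over directions and thresholds for vector predictors, and \citet{GP} did so for the functional linear model. \citet{CA} drew a few directions at random, and \citet{PS} searched for an unfavorable one. Recently, \citet{Chen} extended projection averaging to the GFLM. Their statistic $T_n$ is a $U$-statistic built from the angles between $p$-dimensional principal component scores. They present averaging as a remedy for the curse of dimensionality, and their Theorem~2 states that $T_n$ has a positive limit under a fixed alternative when $p=o(n^{1/4})$.

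That statement does not say how large the limit is. Suppose that some projection shows a discrepancy $\delta$. How many observations does the average need to find it, and would other weights, another kernel or a statistic of higher order need fewer?

The existing quantitative results do not answer these questions. \citet{Kim} proved minimax optimality of two-sample projection averaging with the separation measured in the averaged distance itself. \citet{Gerber} compared the maximal and averaged half-space discrepancies with total variation in $\mathbb R^d$, and their exponents for smooth densities degenerate as $d$ grows. In a Hilbert ball, \citet{SSS} learned sigmoids of slope $\omega$ to fixed accuracy with a specially designed kernel at cost $\exp\{O(\omega\log\omega)\}$, without using the covariance spectrum. We know of no matching bounds for projection averaging in infinite dimensions.

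In this paper, we show that the answer is governed by the eigenvalues $\kappa_j$ of the covariance of $X$ through
\begin{equation}\label{Lambda}
\Lambda(\omega)=\min_{r>0}\Big\{\frac{\omega^2}{r^2}+\mathcal I(r)\Big\},\qquad \mathcal I(r)=\sum_{j\ge1}\log(1+r^2\kappa_j).
\end{equation}
We consider bounded departures, with no smoothness or index structure, and directions $\gamma$ for which $\ip\gamma X$ has a density below a fixed bound. For sub-Gaussian $X$ and large enough $p$, a discrepancy $\delta$ forces the averaged criterion to exceed $\exp\{-C\Lambda(1/\delta)\}$. For the identity and logistic links, with the penalty in a polynomial range, $T_n$ then detects the departure once $\log n\ge C\Lambda(1/\delta)$.

The lower bounds assume Gaussian $X$ and a tail condition on the $\kappa_j$. First, every square integrable kernel has a criterion as small as $\exp\{-c\Lambda(1/\delta)\}$ at some such departure. Second, in the linear model, all $p$-values obtained by averaging thresholded polynomials of fixed degree in the responses fail when $\log n\le c\Lambda(1/\delta)$. This covers the whole procedure of \citet{Chen}, including refitting and the wild bootstrap, when its tuning parameters depend only on the predictors. Third, in the logistic model, the same barrier holds for polynomially many statistical queries of polynomial accuracy. For Brownian predictors the boundary is $\delta\asymp(\log n)^{-3/2}$, whereas maximizing over directions detects polynomially small $\delta$. Thus averaging does suffer from the dimension, but $T_n$ is rate optimal within these classes.

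Several ideas in the proofs come from elsewhere. The upper bound adds noise to a frequency and extrapolates to zero noise, in the spirit of \citet{CS}. Periodic ridge functions are standard hard instances in learning theory \citep{SVWX,Shamir,SZB}, and the correlation argument for queries goes back to \citet{Blum}. Moment matching by Gauss--Hermite quadrature was used by \citet{DKS}. Our bound for polynomial tests uses a lemma of \citet{KM} and their sign-stability argument. \citet{DKLP} first applied such tools to testing, for polynomials in all the data in non-Gaussian component analysis. Here the dependence on the predictors is unrestricted, which is needed to cover angles and estimated principal components.

Section~\ref{sec:setup} describes the statistic, the alternatives and the estimator. Section~\ref{sec:main} states the upper and lower bounds, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

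\section{Measuring departures from the model}\label{sec:setup}

\subsection{The averaged and maximal discrepancies}

Let $\mu$ be the uniform distribution on the unit sphere of $\mathbb R^p$, and put
\[
A(x,y,z)=2\pi\,\mu\{\gamma:\gamma^\top x\le\gamma^\top z,\ \gamma^\top y\le\gamma^\top z\}.
\]
If $x\ne z$ and $y\ne z$, this is the angle between $x-z$ and $z-y$ \citep{Esc}. For a random pair $(U,e)\in\mathbb R^p\times\mathbb R$ with independent copies $(U_i,e_i)$, define
\begin{equation}\label{Delta}
\Delta(U,e)=\E\{e_1e_2A(U_1,U_2,U_3)\}=2\pi\int\E\,G_\gamma(\gamma^\top U)^2\,d\mu(\gamma),
\end{equation}
where $G_\gamma(x)=\E\{eI(\gamma^\top U\le x)\}$. The following inequality recovers a single Fourier coefficient from this average. It has no constant depending on $p$, and it applies to empirical distributions as well.

\begin{prop}\label{prop:key}
Suppose that $\E e^2\le1$ and $\E\|U\|^2\le\sigma^2$. Let $S$ be any positive semidefinite matrix, $r>0$, and $Q=r^2U^\top(\mathrm{Id}+r^2S)^{-1}U$. For every $w\in\mathbb R^p$ and every integer $N\ge1$,
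\begin{align*}
\big|\E\{e\exp(iw^\top U)\}\big|\le{}&\exp(-N/4)+P(Q>N/2)^{1/2}\\
&+9^N(8+2r\sigma)\exp\Big(\frac{\|w\|^2}{2r^2}\Big)\det(\mathrm{Id}+r^2S)^{1/4}\,\Delta(U,e)^{1/8}.
\end{align*}
\end{prop}

\begin{assumption}\label{a:sub}
The curve $X$ is centered and $\E\|X\|^2<\infty$. Its covariance $\Sigma$ has an orthonormal eigenbasis $\psi_1,\psi_2,\ldots$ with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots>0$. For some $K\ge1$ and all $u$,
$\E\exp\ip uX\le\exp\{K^2\ip u{\Sigma u}/2\}$.
\end{assumption}

Let $\Pi_p$ project onto $\psi_1,\ldots,\psi_p$, and identify its range with $\mathbb R^p$. For a bounded function $g$, write $\Delta_p(g)=\Delta(\Pi_pX,g(X))$. By dominated convergence, $\Delta_p(g)$ tends to the criterion $\Delta_\infty(g)$ defined with angles in $L^2[0,1]$. This is the limit in Theorem~2 of \citet{Chen}.

Fix $M>0$, and let $\mathbb S_M$ be the set of unit vectors $\gamma$ for which $\ip\gamma X$ has a density bounded by $M$. The maximal discrepancy is
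\[
D(g)=\sup_{\gamma\in\mathbb S_M}\ \sup_{x\in\mathbb R}\big|\E\{g(X)I(\ip\gamma X\le x)\}\big|.
\]
Define
\[
\mathcal G(\delta)=\big\{g:\ |g|\le1,\ \E g(X)=0,\ \E\{g(X)X\}=0,\ D(g)\ge\delta\big\}.
\]
Fix $R\ge2$, and write $J(\theta)=\int_0^1(\beta^{(m)})^2$ and $\|\theta\|^2=\alpha^2+\|\beta\|^2$. The alternative $\mathcal P_1(\delta)$ consists of the laws, with the given distribution of $X$, for which
\begin{equation}\label{alt}
\E\{Y|X\}=F_{\theta_0}(X)+g(X),\qquad \|\theta_0\|^2+J(\theta_0)\le R,\qquad \mathrm{Var}(Y|X)\le R,
\end{equation}
for some $\theta_0$ and some $g\in\mathcal G(\delta)$. The null class $\mathcal P_0$ is defined by \eqref{alt} with $g=0$. For a canonical link, the two orthogonality conditions are the score equations, so $\theta_0$ is the pseudo-true parameter.

The lower bounds use a stronger condition on $X$.

\begin{assumption}\label{a:gauss}
Assumption~\ref{a:sub} holds, $X$ is Gaussian, and $2\pi M^2\kappa_1>1$. For some $C_\kappa$ and all $L\ge1$, $\sum_{j>L}\kappa_j\le C_\kappa L\kappa_L$.
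\end{assumption}

\begin{remark}
Under Assumption~\ref{a:gauss}, $\mathbb S_M$ contains an open cap around $\psi_1$. Since $w\mapsto\E\{g(X)\exp(i\ip wX)\}$ is analytic on lines, $D(g)=0$ implies $g(X)=0$ a.s. Some restriction on the directions is necessary for uniform power. Indeed, take $P(Y=1|X)=1/2+f(\ip X{\psi_j}/\sqrt{\kappa_j})$ with $f$ even and centered, and draw $j$ uniformly from $\{1,\ldots,N\}$. For $n$ observations, the chi-square divergence of this mixture from the null is at most $2^n/N$, and $N$ is arbitrary.
\end{remark}

\begin{lem}\label{lem:Lambda}
Under Assumption~\ref{a:sub}, $\Lambda$ is nondecreasing, $\Lambda(t\omega)\le t^2\Lambda(\omega)$ for $t\ge1$, and $\Lambda(\omega)\le2\omega(\mathrm{tr}\,\Sigma)^{1/2}$. Moreover, $\Lambda(\omega)/\log\omega\to\infty$ as $\omega\to\infty$.
\end{lem}

\subsection{The fitted model and the test statistic}

Let $\Pn$ denote the average over $n$ independent observations. Following \citet{SC}, let $\hat\theta$ maximize
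\[
\Pn\,\ell(Y;\alpha+\ip X\beta)-\lambda J(\theta)/2
\]
over $\mathcal H$, where $\partial\ell(y;a)/\partial a=y-F(a)$. Put $\hat e_i=Y_i-F_{\hat\theta}(X_i)$, and let $\hat\Pi$ project onto the first $p$ eigenfunctions of the sample covariance $\hat\Sigma$. The statistic of \citet{Chen} is
\[
T_n=\frac1{n(n-1)(n-2)}\sum_{i,j,k\ \mathrm{distinct}}\hat e_i\hat e_j\,A(\hat\Pi X_i,\hat\Pi X_j,\hat\Pi X_k).
\]
We set it to zero if no maximizer exists.

Their $p$-value is $\pv=B^{-1}\sum_{l\le B}I(T_n^{*l}\ge T_n)$, where each $T_n^{*l}$ is recomputed from new responses. For the identity link these are $Y_i^*=F_{\hat\theta}(X_i)+\hat e_iv_i$, with independent multipliers of mean zero and variance one. For the logistic link they are Bernoulli variables whose probabilities are a random permutation of the fitted ones.

\begin{assumption}\label{a:fit}
Either $F$ is the identity, or $F$ is logistic and $Y\in\{0,1\}$. For some $\varrho\in(0,1/2]$, every fit uses a penalty with $n^{\varrho-1}\le\lambda\le n^{-\varrho}$.
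\end{assumption}

This allows the usual choice $\lambda\asymp n^{-2k/(2k+1)}$ for any $k>0$.

\begin{lem}\label{lem:fit}
Suppose that Assumptions~\ref{a:sub} and \ref{a:fit} hold. Uniformly over $p$, $\mathcal P_0$ and all $\mathcal P_1(\delta)$, the estimator exists with probability tending to one, and
\[
\Pn(F_{\hat\theta}-F_{\theta_0})^2=O_P(n^{-\varrho}),\qquad T_n^{*1}=O_P(n^{-\varrho}).
\]
Uniformly over $\mathcal P_0$, we also have $T_n=O_P(n^{-\varrho})$.
\end{lem}

\section{Asymptotic properties and lower bounds}\label{sec:main}

Unless stated otherwise, positive constants $c,C,c_0,\ldots$ depend only on the law of $X$ and on $M,R,m,\varrho$. For a small constant $c_0$, put
\[
v(\delta)=c_0\delta^2\ \text{ if $X$ is Gaussian},\qquad v(\delta)=c_0\delta^2/\log(1/\delta)\ \text{ otherwise}.
\]
The first theorem compares the two discrepancies.

\begin{thm}\label{thm:pop}
The following statements hold for all sufficiently small $\delta$.

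\noindent(a) Under Assumption~\ref{a:sub}, if $|g|\le1$, $D(g)\ge\delta$, and either $\kappa_{p+1}\le v(\delta)$ or $p=\infty$, then
\[
\Delta_p(g)\ge\exp\{-C\Lambda(1/\delta)\}.
\]
(b) Under Assumption~\ref{a:gauss}, for every kernel $k$ with $\E k(X_1,X_2)^2\le1$, there is $g\in\mathcal G(\delta)$ with
\[
|\E\{g(X_1)g(X_2)k(X_1,X_2)\}|\le\exp\{-c\Lambda(1/\delta)\}.
\]
(c) Under Assumption~\ref{a:gauss}, if $\kappa_{p+1}\ge C\delta^2$, then $\Delta_p(g)=0$ for some $g\in\mathcal G(\delta)$.
\end{thm}

\begin{remark}
Under Assumption~\ref{a:gauss}, parts (a) and (b) give
\[
-\log\inf_{g\in\mathcal G(\delta)}\Delta_\infty(g)\asymp\Lambda(1/\delta).
\]
The kernel in (b) may depend on $\delta$ and $\Sigma$, so no other probability distribution on directions and thresholds improves this order. Parts (a) and (c) locate the necessary truncation at $\kappa_{p+1}\asymp\delta^2$.
\end{remark}

The next theorem carries part (a) over to the statistic with estimated slope and estimated components. It needs neither an eigenvalue gap nor an upper bound on $p$.

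\begin{thm}\label{thm:power}
Suppose that Assumptions~\ref{a:sub} and \ref{a:fit} hold. There is a constant $C$ such that, if $\delta_n\to0$, $\log n\ge C\Lambda(1/\delta_n)$ and $\kappa_{p+1}\le v(\delta_n)$, then
\[
\sup_{P\in\mathcal P_0}P(T_n>n^{-\varrho/2})\to0,\qquad \inf_{P\in\mathcal P_1(\delta_n)}P(T_n>n^{-\varrho/2})\to1.
\]
The bootstrap $p$-value also tends to zero in probability, uniformly over $\mathcal P_1(\delta_n)$.
\end{thm}

We now turn to lower bounds for tests. A \emph{$p$-value of degree $d$} is a statistic
\[
\pv=B^{-1}\sum_{l=1}^BI\{q_l(Y_1,\ldots,Y_n)\ge0\},
\]
where $B$ is arbitrary and each $q_l$ is a polynomial of degree at most $d$. The coefficients may be any measurable functions of $X_1,\ldots,X_n$ and of random variables independent of the data.

\begin{thm}\label{thm:poly}
Suppose that Assumption~\ref{a:gauss} holds and $F$ is the identity. For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. If $n,d\ge2$, $\delta\in(0,1)$ and
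\begin{equation}\label{cond}
\Lambda\big(1/(d^3\delta)\big)\ge C_\varepsilon\,d\log(n/\delta),
\end{equation}
then every $p$-value of degree $d$ satisfies, for all $u\in[0,1]$,
\[
\inf_{P\in\mathcal P_1(\delta)}P(\pv\le u)\le\sup_{P\in\mathcal P_0}P(\pv\le u+\varepsilon)+\varepsilon.
\]
This remains true when both classes are restricted to homoscedastic Gaussian errors with unknown variance in $[1,2]$.
\end{thm}

\begin{remark}
For fixed $d$ and small $\delta$, Lemma~\ref{lem:Lambda} shows that \eqref{cond} follows from $\log n\le c_{\varepsilon,d}\Lambda(1/\delta)$. This matches Theorem~\ref{thm:power}. Taking $B=1$ and $u=0$ shows that a test which thresholds a polynomial has worst-case power at most its size plus $\varepsilon$.

If $\lambda$ and $p$ depend only on the predictors, then the residuals, the bootstrap responses and the bootstrap residuals are all linear in $Y$. Hence $T_n^{*l}-T_n$ is quadratic in $Y$, and both tests in Theorem~\ref{thm:power} have degree two. The same is true with any other linear smoother and any other kernel computed from the predictors.
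\end{remark}

For binary responses we use the statistical query model of \citet{Kearns}, with queries on several observations. An \emph{$(N,d,t)$ query test} chooses at most $N$ functions $f$ of $d$ observations with $|f|\le1$, adaptively and possibly at random. For each it receives a number within $t$ of $\E f$, and it has no other access to the data. Its error probabilities are computed for the least favorable answers. This idealizes a procedure that consults $N$ different $U$-statistics of order $d$.

\begin{thm}\label{thm:sq}
Suppose that Assumption~\ref{a:gauss} holds, $F$ is logistic, $Y$ is binary and $\delta$ is sufficiently small. For every $(N,d,t)$ query test, the worst-case error probabilities over $\mathcal P_0$ and $\mathcal P_1(\delta)$ have sum at least
\[
1-N2^dt^{-2}\exp\{-c\Lambda(1/\delta)\}.
\]
\end{thm}

For any fixed $a$, therefore, $n^a$ queries of order $a\log n$ and accuracy $n^{-a}$ fail when $\log n\le c_a\Lambda(1/\delta)$. The restrictions on the tests in Theorems~\ref{thm:poly} and \ref{thm:sq} cannot be dropped, as a supremum statistic of the type used by \citet{Bierens} shows.

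\begin{prop}\label{prop:max}
Suppose that Assumptions~\ref{a:sub} and \ref{a:fit} hold. Let $\delta_n=n^{-\varrho/7}$ and $\omega=C_1/\delta_n$, with $C_1$ a large constant. The test that rejects when
$\sup_{\|w\|\le\omega}|\Pn\,\hat e\exp(i\ip wX)|>\omega^{-3}/2$
has error probabilities tending to zero uniformly over $\mathcal P_0$ and $\mathcal P_1(\delta_n)$.
\end{prop}

We have not optimized this exponent. Since $\Lambda(\omega)/\log\omega\to\infty$, every polynomial rate is beyond the reach of the two restricted classes.

\section{Examples}\label{sec:ex}

Throughout this section $X$ is Gaussian, $2\pi M^2\kappa_1>1$, and Assumptions~\ref{a:sub} and \ref{a:fit} hold.

\begin{Example}[Polynomial decay]
Let $\kappa_j\asymp j^{-b}$ with $b>1$. Then Assumption~\ref{a:gauss} holds and $\mathcal I(r)\asymp r^{2/b}$ for $r\ge1$, so $\Lambda(\omega)\asymp\omega^{2/(b+1)}$. The statistic $T_n$ detects $\mathcal P_1(\delta_n)$ when
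\[
\delta_n=C(\log n)^{-(b+1)/2},\qquad p\ge C(\log n)^{1+1/b}.
\]
In the linear model, for $2\le d\le n$, the conclusion of Theorem~\ref{thm:poly} holds at
\[
\delta=c_\varepsilon\,d^{-3}(d\log n)^{-(b+1)/2}.
\]
A polynomial rate thus requires a degree that grows like a power of $n$. Brownian motion has $b=2$ and boundary $(\log n)^{-3/2}$. The first simulation design of \citet{Chen}, without its cutoff at 100 terms, has $b=1.7$ and boundary $(\log n)^{-1.35}$.
\end{Example}

\begin{Example}[Exponential decay]
If $\kappa_j\asymp\exp(-bj)$ with $b>0$, then Assumption~\ref{a:gauss} holds and $\Lambda(\omega)\asymp(\log\omega)^2$. The boundary satisfies $\log(1/\delta_n)\asymp(\log n)^{1/2}$, and $p$ of order $(\log n)^{1/2}$ suffices.
\end{Example}

\begin{Example}[A kernel with fixed bandwidth]
Not every consistent kernel satisfies Theorem~\ref{thm:pop}(a). Let $k(x,y)=\exp(-\|x-y\|^2/2)$, and let $g$ be the centered version of $\cos(\omega\ip X{\psi_1})/2$. Then $D(g)\ge c/\omega$ for large $\omega$. Writing $k$ as a Gaussian mixture of Fourier features bounds its criterion by $\E\exp\{-\kappa_1(\omega-|\zeta|)^2\}\le\exp(-c\omega^2)$, where $\zeta\sim N(0,1)$. In contrast, $\Delta_\infty(g)\ge\exp(-C\omega)$ by Theorem~\ref{thm:pop}(a) and Lemma~\ref{lem:Lambda}.
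\end{Example}

\section{Discussion}\label{sec:disc}

For Gaussian predictors with polynomially decaying eigenvalues, the angle statistic has a logarithmic detection boundary, and it reaches this boundary without a bandwidth or knowledge of the decay exponent. In the linear model, changing the weights, the kernel or the fixed order of the statistic can gain only a constant factor. The number of components has a larger effect. By Theorem~\ref{thm:pop}(c), retaining a fixed fraction of the variance leaves fixed departures at which the population criterion is zero, while a polylogarithmic $p$ already gives the optimal rate.

The constants $c$ and $C$ are not matched, and the optimal dependence on a growing degree $d$ is open. The lower bounds concern the stated classes, not all polynomial-time algorithms. For the logistic link they apply to population criteria and query tests, and a sample-based analogue of Theorem~\ref{thm:poly} would be of interest. Finally, we do not use a null limit law for $T_n$, and we make no claim about the level of either bootstrap.

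\appendix

\section{Proofs of the preliminary results}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Write $\bar\Delta=\Delta(U,e)/(2\pi)\le1$ and $\varphi(w)=\E\{e\exp(iw^\top U)\}$.

\emph{Step 1: one direction.} Let $Z$ be real with distribution function $\Psi$, and let $G(x)=\E\{eI(Z\le x)\}$. Suppose that $|G(x_0)|=s>0$. By the Cauchy--Schwarz inequality $\Psi(x_0)\ge s^2$, so $x_1=\inf\{x:\Psi(x)\ge\Psi(x_0)-s^2/4\}$ is finite. On $[x_1,x_0]$,
\[
|G(x)-G(x_0)|\le\{\Psi(x_0)-\Psi(x)\}^{1/2}\le s/2,
\]
and this closed interval has probability at least $s^2/4$. Hence $\|G\|_\infty^4\le16\,\E G(Z)^2$. Integration by parts on $(-a,a]$ and the Cauchy--Schwarz inequality outside it give
\[
|\E\{e\exp(iZ)\}|\le4a\|G\|_\infty+(\E Z^2)^{1/2}/a,\qquad a\ge1.
\]
Apply this to $Z=\zeta^\top U$, where $\zeta\sim N(0,tr^2\mathrm{Id})$ and $t\in[1,2]$. The direction of $\zeta$ is uniform, so by \eqref{Delta} the $L^2$ norm of $\|G\|_\infty$ in $\zeta$ is at most $2\bar\Delta^{1/4}$. Taking $a=\bar\Delta^{-1/8}$, or $a\to\infty$ if $\bar\Delta=0$, yields
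\begin{equation}\label{avg}
\{\E|\varphi(\zeta)|^2\}^{1/2}\le(8+2r\sigma)\bar\Delta^{1/8}.
\end{equation}

\emph{Step 2: change of measure.} The mean of $\varphi$ under $N(w,tr^2(\mathrm{Id}+r^2S)^{-1})$ is
\[
\Phi(t)=\E\{e\exp(iw^\top U)\exp(-tQ/2)\}.
\]
Work in an eigenbasis of $S$, and let $u_j\in(0,1]$ be the eigenvalues of $(\mathrm{Id}+r^2S)^{-1}$. The likelihood ratio of this normal law to $N(0,tr^2\mathrm{Id})$ has second moment
\[
\prod_j\{u_j(2-u_j)\}^{-1/2}\exp\Big\{\frac{w_j^2}{tr^2(2-u_j)}\Big\}\le\det(\mathrm{Id}+r^2S)^{1/2}\exp(\|w\|^2/r^2).
\]
By \eqref{avg} and the Cauchy--Schwarz inequality, for $t\in[1,2]$,
\begin{equation}\label{Phi}
|\Phi(t)|\le(8+2r\sigma)\exp\{\|w\|^2/(2r^2)\}\det(\mathrm{Id}+r^2S)^{1/4}\bar\Delta^{1/8}.
\end{equation}

\emph{Step 3: extrapolation to $t=0$.} Consider the polynomial
\[
b(y)=\sum_{k=N}^{2N}\binom{2N}ky^k(1-y)^{2N-k}=\sum_{l=N}^{2N}c_ly^l.
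\]
It satisfies $\sum_l|c_l|\le3^{2N}$ and maps $[0,1]$ into $[0,1]$. By Hoeffding's inequality, $b(y)\ge1-\exp(-N/4)$ for $y\ge3/4$. Put $y=\exp\{-Q/(2N)\}$, which exceeds $3/4$ when $Q\le N/2$. Then
\[
\Big|\varphi(w)-\sum_{l=N}^{2N}c_l\Phi(l/N)\Big|\le\E\big[|e|\{1-b(y)\}\big]\le\exp(-N/4)+P(Q>N/2)^{1/2}.
\]
Together with \eqref{Phi}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Lambda}]
The first two claims follow directly from \eqref{Lambda}, and the third from $\mathcal I(r)\le r^2\mathrm{tr}\,\Sigma$. Separating the cases $r^2\le\omega$ and $r^2>\omega$ gives $\Lambda(\omega)\ge\min\{\omega,L\log(1+\omega\kappa_L)\}$ for every $L$, which proves the last claim.
\end{proof}

We record two facts for later use. First, let $Q_r(x)=r^2\ip x{(\mathrm{Id}+K^2r^2\Sigma)^{-1}x}$. Under Assumption~\ref{a:sub},
\begin{equation}\label{mgf}
\E\exp\{Q_r(X)/2\}\le\exp\{\mathcal I(Kr)/2\}\le\exp\{K^2\mathcal I(r)/2\}.
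\end{equation}
To see this, let $\zeta$ have independent $N(0,r^2/(1+K^2r^2\kappa_j))$ coordinates for $j\le L$, and zero coordinates otherwise. Then
\[
\E\exp\{Q_r(\Pi_LX)/2\}=\E\exp\ip\zeta X\le\E\exp\{K^2\ip\zeta{\Sigma\zeta}/2\}=\prod_{j\le L}(1+K^2r^2\kappa_j)^{1/2},
\]
and we let $L\to\infty$. In particular, $\|X\|^2$ has an exponential moment.

Second, for $a\in\mathbb R^n$, let $V_n(a)$ be the value of $\Delta$ at the empirical law of $(\hat\Pi X_i,a_i)$. It is a positive semidefinite quadratic form in $a$, with diagonal entries at most $2\pi/n^2$. Since $0\le A\le2\pi$, counting the triples with a repeated index gives
\begin{equation}\label{UV}
V_n(a)\le2\pi\Pn a^2,\qquad |T_n-V_n(\hat e)|\le Cn^{-1}\Pn\hat e^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
For $u=(\alpha,\beta)$ write $\eta_u=\alpha+\ip X\beta$. The space $\mathcal N=\{u:J(u)=0\}$ has finite dimension and $\Sigma$ is injective. Hence, for a large constant $B_0$, the form $\E\{\eta_u^2I(\|X\|\le B_0)\}$ is positive definite on $\mathcal N$. Its empirical version converges to it. Every $u$ is within $CJ(u)^{1/2}$ of $\mathcal N$ by Poincar\'e's inequality, and $|\eta_u|\le(1+B_0)\|u\|$ when $\|X\|\le B_0$. Thus, with probability tending to one,
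\begin{equation}\label{coer}
\|u\|\le C\big[\Pn\{|\eta_u|I(\|X\|\le B_0)\}+J(u)^{1/2}\big]\quad\text{for all }u\in\mathcal H.
\end{equation}

On this event, take arbitrary responses $y_i$ and a center $\theta'$, with $\|\theta'\|$ bounded by a constant in the logistic case. Put
\[
a_i=y_i-F_{\theta'}(X_i),\qquad s=\|\Pn\,a\,(1,X)\|,\qquad \mathcal M(u)=\Pn(F_{\theta'+u}-F_{\theta'})\eta_u.
\]
Since $0<F'\le1$, we have $\mathcal M(u)\ge\Pn(F_{\theta'+u}-F_{\theta'})^2$. Also $\{F(z+t)-F(z)\}t\ge c(|t|-1)$, for all $z$ if $F$ is the identity and for bounded $z$ if it is logistic. So \eqref{coer} gives $\|u\|\le C\{1+\mathcal M(u)+J(u)^{1/2}\}$.

If the penalized criterion has nonnegative derivative at $\theta'+u$ in the direction $u$, then
\[
\mathcal M(u)+\lambda J(u)/2\le s\|u\|+\lambda J(\theta')/2.
\]
For $s$ below a small constant, the last two bounds and $s\le\lambda+s^2/\lambda$ imply
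\begin{equation}\label{basic}
\mathcal M(u)+\lambda J(u)\le C\{\lambda+\lambda J(\theta')+s^2/\lambda\}.
\end{equation}
These $u$ form a bounded set in $\mathcal H$. The concave continuous criterion therefore attains its maximum, and \eqref{basic} holds there. If $s^2=O_P(1/n)$ and $\lambda J(\theta')=O_P(n^{-\varrho})$, its right side is $O_P(n^{-\varrho})$.

For the original fit, take $\theta'=\theta_0$. The orthogonality conditions give $\E s^2=O(1/n)$. This proves the first claim, and also $\lambda J(\hat\theta)=O_P(n^{-\varrho})$. A bootstrap refit uses the same $\lambda$.

For the wild bootstrap, take $\theta'=\hat\theta$. Given the data, $a$ is centered with covariance $\mathrm{diag}(\hat e_i^2)$. The first claim and $\max_i\|X_i\|^2=O_P(\log n)$ show that $\Pn\hat e^2(1+\|X\|^2)=O_P(1)$.

For the binary bootstrap, take $\theta'=(F^{-1}(\bar Y),0)$. It is bounded with probability tending to one, because $\E Y=\E F_{\theta_0}(X)$ stays away from $0$ and $1$. The fitted probabilities average to $\bar Y$, since the intercept is not penalized. Given the data, $a$ is therefore centered, with variances at most $1/4$ and covariances at most $1/\{4(n-1)\}$ in absolute value. Its covariance matrix is at most $\mathrm{Id}$.

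In both cases $s^2$ and $V_n(a)$ are $O_P(1/n)$. The refitted residuals differ from $a$ by a vector of mean square $O_P(n^{-\varrho})$. As $V_n^{1/2}$ is a seminorm, \eqref{UV} gives $T_n^{*1}=O_P(n^{-\varrho})$. Under $\mathcal P_0$, the same argument applies to $T_n$ with $\theta'=\theta_0$, conditionally on the predictors.
\end{proof}

\section{Proofs of the upper bounds}

\begin{lem}\label{lem:witness}
Suppose that Assumption~\ref{a:sub} holds, $|g|\le1$, $D(g)\ge\delta$ and $\delta$ is small. Let $\omega=C_1/\delta$ for a large constant $C_1\ge8$. There are a unit vector $\gamma$ and a function $H:\mathbb R\to[0,1]$ of the form
\[
H(z)=\int_{-\omega}^\omega\exp(itz)\nu(t)\,dt,\qquad\int|\nu|\le\omega^2,
\]
such that $|\E\{g(X)H(\ip{\gamma'}X)\}|\ge\delta/4$ whenever $\E\ip{\gamma-\gamma'}X^2\le2v(\delta)$.
\end{lem}

\begin{proof}
Choose $\gamma\in\mathbb S_M$ and $x$ with $|\E\{g(X)I(Z\le x)\}|\ge3\delta/4$, where $Z=\ip\gamma X$. Let $\xi$ have density proportional to $\{\sin(z/4)/z\}^4$. Then $\E|\xi|<\infty$, and the characteristic function of $\xi$ vanishes outside $[-1,1]$. Put
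\[
H(z)=P\{-\omega\le z-\xi/\omega\le\min(x,\omega)\}.
\]
Fourier inversion gives the stated form with $|\nu|\le\omega/\pi$. Moreover $\int|H'|\le2$, and
\[
\E|H(Z)-I(Z\le x)|\le2M\E|\xi|/\omega+\kappa_1/\omega^2\le\delta/4.
\]

Let $W=\ip{\gamma-\gamma'}X$ and $s^2=\E W^2$. It remains to show that $\E|H(Z)-H(Z-W)|\le\delta/4$. Splitting according to whether $|W|\le a$ bounds this expectation by
\[
4Ma+2\exp\{-a^2/(2K^2s^2)\}.
\]
Take $a=\delta/(32M)$. This suffices if $s^2\le2c_0\delta^2/\log(1/\delta)$ and $c_0$ is small.

If $X$ is Gaussian, let $s_t$ be the standard deviation of $Z_t=Z-tW$. For $t\in[0,1]$ we have $s_t\ge(2\pi M^2)^{-1/2}-s$. Also $\E\{|W|\mid Z_t=z\}\le s(1+|z|/s_t)$, and the product of this bound with the density of $Z_t$ at $z$ is at most $s/s_t$. Hence
\[
\E|H(Z)-H(Z-W)|\le\int_0^1\E|WH'(Z_t)|\,dt\le\frac{2s}{(2\pi M^2)^{-1/2}-s},
\]
and $s^2\le2c_0\delta^2$ suffices.
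\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}(a)]
Let $p$ be finite and apply Lemma~\ref{lem:witness} with $\gamma'=\Pi_p\gamma$, for which $\E\ip{\gamma-\gamma'}X^2\le\kappa_{p+1}$. For some $w=t\Pi_p\gamma$ with $|t|\le\omega$,
\begin{equation}\label{freq}
|\E\{g(X)\exp(i\ip wX)\}|\ge\delta/(4\omega^2)\ge\omega^{-3}.
\end{equation}
Write $\Lambda=\Lambda(\omega)$, let $r$ attain the minimum in \eqref{Lambda}, and put $N=\lceil4K^2\Lambda\rceil$. By \eqref{mgf},
\begin{equation}\label{tail}
P\{Q_r(X)>N/2\}\le\exp(-\Lambda/2).
\end{equation}

Let $\Pi$ be any orthogonal projection of finite rank. On its range take $U=\Pi X$ and $S=K^2\Pi\Sigma\Pi$. The min--max principle and the variational formula for an inverse give
\begin{equation}\label{compress}
\begin{gathered}
\det(\mathrm{Id}+r^2S)\le\exp(K^2\Lambda),\\
Q=r^2\sup_{u=\Pi u}\big\{2\ip uX-\ip u{(\mathrm{Id}+K^2r^2\Sigma)u}\big\}\le Q_r(X).
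\end{gathered}
\end{equation}
Furthermore, $\|w\|^2/r^2\le\Lambda$ and $r^2\kappa_1\le\exp(\Lambda)$. Proposition~\ref{prop:key} with $\Pi=\Pi_p$ now yields
\[
\omega^{-3}\le2\exp(-\Lambda/4)+\exp(C\Lambda)\Delta_p(g)^{1/8}.
\]
By Lemma~\ref{lem:Lambda}, $\log\omega=o(\Lambda)$ and $\Lambda\le C_1^2\Lambda(1/\delta)$. This proves the bound uniformly in $p$, and hence also for $p=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
The claim under $\mathcal P_0$ follows from Lemma~\ref{lem:fit}. Under $\mathcal P_1(\delta_n)$, take $\gamma,H,\omega,r,N$ and $\Lambda$ as above, and let $e=Y-F_{\theta_0}(X)$. Lemma~\ref{lem:Lambda} gives $\omega=n^{o(1)}$. All estimates below are uniform over $\mathcal P_1(\delta_n)$.

For a Lipschitz function $f$ with $|f|\le1$, symmetrization and the contraction principle \citep[Theorem~4.12]{LT} give
\begin{equation}\label{contr}
\E\sup_{\|u\|\le1}\big|(\Pn-P)\,ef(\ip uX)\big|\le C\{1+\mathrm{Lip}(f)\}n^{-1/2}.
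\end{equation}
Here $\mathrm{Lip}(H)\le\omega^3$. By Weyl's inequality,
\[
\|(\mathrm{Id}-\hat\Pi)\Sigma(\mathrm{Id}-\hat\Pi)\|\le\kappa_{p+1}+2\|\hat\Sigma-\Sigma\|=\kappa_{p+1}+O_P(n^{-1/2}).
\]
With probability tending to one this is at most $2v(\delta_n)$, so Lemma~\ref{lem:witness} applies to $\gamma'=\hat\Pi\gamma$. By \eqref{contr} and Lemma~\ref{lem:fit},
\[
|\Pn\,\hat eH(\ip\gamma{\hat\Pi X})|\ge\delta_n/4-O_P(\omega^3n^{-1/2}+n^{-\varrho/2}),
\]
which exceeds $\delta_n/8$ with probability tending to one. Then some $w$ in the range of $\hat\Pi$, with $\|w\|\le\omega$, satisfies
\[
|\Pn(\hat e/\omega)\exp(i\ip w{\hat\Pi X})|\ge\omega^{-4}.
\]

By Markov's inequality and \eqref{tail}, with probability tending to one,
\[
\Pn\hat e^2\le\omega^2,\qquad\Pn\|X\|^2\le\omega^2,\qquad\Pn I\{Q_r(X)>N/2\}\le\exp(-\Lambda/4).
\]
Apply Proposition~\ref{prop:key} to the empirical law of $(\hat\Pi X_i,\hat e_i/\omega)$, using \eqref{compress} with $\Pi=\hat\Pi$. We obtain
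\[
\omega^{-4}\le2\exp(-\Lambda/8)+\exp(C'\Lambda)V_n(\hat e)^{1/8}.
\]
Thus $V_n(\hat e)\ge\exp\{-C''\Lambda(1/\delta_n)\}\ge n^{-\varrho/4}$, if the constant in the theorem is large enough. By \eqref{UV}, $P(T_n>n^{-\varrho/2})\to1$. Finally, $\E\pv=P(T_n^{*1}\ge T_n)\to0$ by Lemma~\ref{lem:fit}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
By \eqref{contr} and Lemma~\ref{lem:fit}, the statistic differs from $\sup_{\|w\|\le\omega}|\E\{g(X)\exp(i\ip wX)\}|$ by $O_P(\omega n^{-1/2}+n^{-\varrho/2})=o_P(\omega^{-3})$. This supremum is zero under $\mathcal P_0$. Under $\mathcal P_1(\delta_n)$ it is at least $\omega^{-3}$ by \eqref{freq}.
\end{proof}

\section{Proofs of the lower bounds}

Assumption~\ref{a:gauss} holds throughout this section. Write $s_w^2=\ip w{\Sigma w}$. Fix $\epsilon_0\in(0,1/2)$ with $2\pi M^2\kappa_1(1-\epsilon_0)^2\ge(1+\epsilon_0)^2$. Then
\begin{equation}\label{cap}
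\|w-\omega\psi_1\|\le\epsilon_0\omega\quad\Longrightarrow\quad w/\|w\|\in\mathbb S_M\ \text{ and }\ \kappa_1\omega^2/4\le s_w^2\le4\kappa_1\omega^2.
\end{equation}
Call a bounded, even, $2\pi$-periodic function $h$ a \emph{wave} if it has mean zero and mean square at most one over a period, is nonnegative on $(-\pi/2,\pi/2)$, and satisfies $\int_{-\pi/2}^{\pi/2}h\ge1$. The cosine is a wave.

\begin{lem}\label{lem:prior}
There is $c_1\in(0,1)$ such that, for all large $\omega$, one can choose an integer $L$ and $r\in(0,\omega]$ with the following properties. Let
\[
w=\omega\psi_1+r\sum_{j\le L}\zeta_j\psi_j,\qquad\mathcal E=\{\|w-\omega\psi_1\|\le\epsilon_0\omega\},
\]
where the $\zeta_j$ are independent standard normal variables.

\noindent(i) $\mathcal I_*:=\sum_{j\le L}\log(1+r^2\kappa_j)\ge c_1\Lambda(\omega)$, and $P(\mathcal E)\to1$ as $\omega\to\infty$.

\noindent(ii) For every $w\in\mathcal E$, every wave $h$ and $0<\tau\le1/(2\|h\|_\infty)$, the mean $b_w=\E_Xh(\ip wX)$ satisfies $|b_w|\le\exp(-c_1\omega^2)$, and
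\[
g_w=\tau\{h(\ip w\cdot)-b_w\}\in\mathcal G(c_1\tau/\omega).
\]
\end{lem}

\begin{proof}
Let $L$ be the least integer with $\omega^2\kappa_L\le L$. It tends to infinity with $\omega$. Put $\mathcal I_0=\sum_{j\le L}\log(1+\omega^2\kappa_j/L)$. For $j<L$ we have $\omega^2\kappa_j/L\ge1/2$, so $\mathcal I_0\ge L/5$. Evaluating \eqref{Lambda} at $\omega/\sqrt L$ and using the tail condition gives
\[
\Lambda(\omega)\le L+\mathcal I_0+C_\kappa\omega^2\kappa_L\le(6+5C_\kappa)\mathcal I_0.
\]
Take $r^2=\epsilon_0^2\omega^2/(2L)$. By concavity, $\mathcal I_*\ge\epsilon_0^2\mathcal I_0/2$. Also $P(\mathcal E)=P(\chi_L^2\le2L)\to1$. This proves (i).

For (ii), the Fourier coefficients of $h$ are bounded by one, so $|b_w|\le2\sum_{k\ge1}\exp(-k^2s_w^2/2)$. The function $g_w$ is centered, even and bounded by one. Evenness gives $\E\{g_w(X)X\}=0$. By \eqref{cap}, the density of $\ip wX$ is at least $c/\omega$ on $[-\pi/2,\pi/2]$. Hence
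\[
2D(g_w)\ge\E\{g_w(X)I(|\ip wX|\le\pi/2)\}\ge\tau(c/\omega-|b_w|).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}(b) and Theorem~\ref{thm:sq}]
Take $h=\cos$, $\tau=1/4$ and $\omega=c_1/(4\delta)$. On $\mathcal E$ we have $g_w\in\mathcal G(\delta)$ and $|g_w|\le1/2$. Lemmas~\ref{lem:Lambda} and \ref{lem:prior} give $\mathcal I_*\ge c\Lambda(1/\delta)$. The quantity $\rho=4\E_X\{g_w(X)g_{w'}(X)\}$ equals
\[
\tfrac14\exp\{-(s_w^2+s_{w'}^2)/2\}\big(\cosh\ip w{\Sigma w'}-1\big).
\]
Thus $0\le\rho\le\{\exp(-s_{w-w'}^2/2)+\exp(-s_{w+w'}^2/2)\}/2\le1$. For independent draws $w$ and $w'$,
\[
\E\exp(-s_{w\pm w'}^2)\le\prod_{j\le L}(1+4r^2\kappa_j)^{-1/2}\le\exp(-\mathcal I_*/2).
\]
From now on, condition both draws on $\mathcal E$. Since $P(\mathcal E)\ge1/2$, we get $\E\rho^2\le4\exp(-\mathcal I_*/2)$.

For vectors $v_w$ and $f$ in a Hilbert space, with $\|f\|\le1$,
\begin{equation}\label{HS}
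\E\ip f{v_w}^2\le\|\E\,v_w\otimes v_w\|_{\mathrm{HS}}=\{\E\ip{v_w}{v_{w'}}^2\}^{1/2}.
\end{equation}
Take $f=k$ and $v_w=g_w\otimes g_w$. Then $\ip{v_w}{v_{w'}}=\rho^2/16\le\rho$, so some $w$ has $\ip k{v_w}^2\le2\exp(-\mathcal I_*/4)$. This proves Theorem~\ref{thm:pop}(b).

For Theorem~\ref{thm:sq}, let $P_0$ and $P_w$ have success probabilities $1/2$ and $1/2+g_w(X)$. They belong to $\mathcal P_0$ and $\mathcal P_1(\delta)$, with $\theta_0=0$. Their likelihood ratio is $\mathcal L_w=1+2(2Y-1)g_w(X)$. In $L^2(P_0^{\otimes d})$, the vectors $v_w=\mathcal L_w^{\otimes d}-1$ satisfy
\[
0\le\ip{v_w}{v_{w'}}=(1+\rho)^d-1\le2^d\rho.
\]
By \eqref{HS} and Markov's inequality, a fixed query $f$ has $|\E_wf-\E_0f|>t$ with prior probability at most $2^{d+1}t^{-2}\exp(-\mathcal I_*/4)$.

Fix the random choices of the test, and answer every query by its value under $P_0$. This determines at most $N$ queries. Outside a set of prior probability $N2^{d+1}t^{-2}\exp(-\mathcal I_*/4)$, the same answers are admissible under $P_w$ and lead to the same decision. Averaging over the random choices and over $w$ proves the theorem.
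\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}(c)]
Let $\xi=\ip X{\psi_{p+1}}/\sqrt{\kappa_{p+1}}$ and $g(X)=\sin(\omega\ip X{\psi_1})\sin\xi$. This function is even and $\E\{g(X)|\Pi_pX\}=0$. It therefore satisfies both orthogonality conditions, and $\Delta_p(g)=0$.

Let $w=\omega\psi_1+\psi_{p+1}/\sqrt{\kappa_{p+1}}$, and let $f_1$ be the $N(0,\kappa_1)$ density. Then
\[
\omega\,\E\{g(X)I(|\ip wX|\le\pi/2)\}=\int_{-\pi/2}^{\pi/2}\E\Big\{\sin(s-\xi)\sin\xi\;f_1\Big(\frac{s-\xi}\omega\Big)\Big\}ds.
\]
The right side does not depend on $p$, and tends to $-2f_1(0)\E\sin^2\xi<0$ as $\omega\to\infty$. By \eqref{cap}, $D(g)\ge c_2/\omega$ for large $\omega$, provided that $\kappa_{p+1}^{-1/2}\le\epsilon_0\omega$. Take $\omega=c_2/\delta$.
\end{proof}

The last proof uses the following result. Here $\|\nabla^lq\|^2$ is the sum of squares of the partial derivatives of order $l$.

\begin{lem}[{\citealp[Lemma~1.6]{KM}}]\label{lem:KM}
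There is a universal constant $C_0\ge1$ such that, for every polynomial $q$ of degree at most $d$ on $\mathbb R^n$ and $Z\sim N(0,\mathrm{Id}_n)$, with probability at least $1-\epsilon$,
\[
\|\nabla^lq(Z)\|\le(C_0d^3/\epsilon)\|\nabla^{l-1}q(Z)\|\quad\text{for all }1\le l\le d.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Step 1: the alternatives.} The Gauss--Hermite law with $d+1$ nodes is symmetric and has the same moments as $N(0,1)$ up to order $2d+1$. Its nodes are the eigenvalues of a tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt d$, so they lie in $[-2\sqrt d,2\sqrt d]$. Its second and fourth moments are $1$ and $3$, so its first absolute moment is at least $3^{-1/2}$ by H\"older's inequality. For $|s|\le\pi$, let $h(s)$ be its quantile of order $1-|s|/\pi$, and extend $h$ periodically. Then $h$ is a wave, and it maps the uniform law on the circle to the Gauss--Hermite law.

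Put
\[
\epsilon=\varepsilon^2/10,\qquad\tau=\epsilon^2/(C_0d^3),\qquad\omega=c_1\tau/\delta\le1/\delta.
\]
By Lemma~\ref{lem:Lambda}, $\Lambda(\omega)\ge(c_1\epsilon^2/C_0)^2\Lambda(1/(d^3\delta))$. Choosing $C_\varepsilon$ large in \eqref{cond} therefore makes $\omega$ as large as we wish. With the prior of Lemma~\ref{lem:prior}, it also ensures that
\begin{equation}\label{big}
\mathcal I_*\ge c_1\Lambda(\omega)\ge C'd\log(n/\delta)
\end{equation}
for any prescribed constant $C'$.

Let $Z,Z'\sim N(0,\mathrm{Id}_n)$, $w$ and the predictors be independent. Define
\[
\Theta_i=\ip w{X_i}\bmod2\pi,\qquad Y_i^1=Z_i+\tau h(\Theta_i),\qquad Y_i^0=Z_i+\tau Z_i'.
\]
The sample with responses $Y^0$ comes from $\mathcal P_0$. Given $w\in\mathcal E$, the sample with responses $Y_i^1-\tau b_w$ comes from $\mathcal P_1(\delta)$. Thus the sample with responses $Y^1$ is within total variation distance
\[
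P(\mathcal E^c)+\sqrt n\exp(-c_1\omega^2)
\]
of a mixture of alternatives. By \eqref{big} and Lemma~\ref{lem:Lambda}, $\log n\le C\omega$. This distance is therefore at most $\varepsilon/2$ for large $\omega$.

\emph{Step 2: any $2d$ phases are nearly independent.} Write $\mathbf X=(X_1,\ldots,X_n)$. For $k\in\mathbb Z^n$, let $\chi(k)=\E\{\exp(ik^\top\Theta)|\mathbf X\}$. Integrating over $w$ gives
\[
|\chi(k)|=\exp\Big\{-\frac{r^2}2\Big\|\Pi_L\sum_ik_iX_i\Big\|^2\Big\}.
\]
Put $a_j=r^2\kappa_j$ and $N_0=\sum_{j\le L}a_j/(1+a_j)$. The weighted arithmetic--geometric mean inequality gives $1+a\|k\|^2\ge(1+a)\|k\|^{2a/(1+a)}$. Hence, for $k\ne0$,
\[
\E|\chi(k)|=\prod_{j\le L}(1+a_j\|k\|^2)^{-1/2}\le\exp(-\mathcal I_*/2)\|k\|^{-N_0}.
\]
Since $\log(1+a)\le\{1+\log(1+a)\}a/(1+a)$ and $a_1\le\kappa_1/\delta^2$, inequality \eqref{big} with $C'$ large gives
\[
N_0\ge\mathcal I_*/\{1+\log(1+a_1)\}\ge4d.
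\]
Let $\Xi$ be the sum of $|\chi(k)|$ over all $k\ne0$ with at most $2d$ nonzero entries. Such $k$ satisfy $\|k\|^{4d}\ge\prod_{k_i\ne0}k_i^2$. Therefore, for $C'$ large,
\[
\E\,\Xi\le\exp(-\mathcal I_*/2)(1+n\pi^2/3)^{2d}\le\epsilon.
\]
So $\Xi\le1$ with probability at least $1-\epsilon$.

On this event, any $2d$ or fewer phases have a conditional density with an absolutely convergent Fourier series. Let $f$ be a finite sum of bounded real functions on the torus, each depending on at most $d$ coordinates. Then $f^2$ is a finite sum of functions of at most $2d$ coordinates. Its Fourier coefficients are bounded by $\int f^2$, where the integral is with respect to the uniform law. It follows that
\begin{equation}\label{second}
\E\{f(\Theta)^2|\mathbf X\}\le(1+\Xi)\int f^2\le2\int f^2.
\end{equation}

\emph{Step 3: the sign of one polynomial.} Condition on predictors with $\Xi\le1$ and on the auxiliary random variables. Then $q=q_l$ is a fixed polynomial, and we may assume that $q\not\equiv0$. The polynomial $\bar q(z)=\E q(z+\tau Z')$ has the same leading part as $q$, so $\bar q(Z)\ne0$ a.s. Gaussian integration by parts identifies the Hermite coefficients of $q(z+\tau\,\cdot)$, and gives
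\[
\mathrm{Var}\,q(z+\tau Z')=\sum_{\mathbf j\in\mathbb N^n\setminus\{0\}}\frac{\tau^{2|\mathbf j|}}{\mathbf j!}\{\partial^{\mathbf j}\bar q(z)\}^2\le\sum_{j=1}^d\tau^{2j}\|\nabla^j\bar q(z)\|^2.
\]
Apply Lemma~\ref{lem:KM} to $\bar q$. For $z$ in a set of Gaussian measure at least $1-\epsilon$, the last sum is at most $\bar q(z)^2\sum_{j\ge1}\epsilon^{2j}\le2\epsilon^2\bar q(z)^2$.

Fix such a $z$, and put $f(\vartheta)=q(z+\tau h(\vartheta))-\bar q(z)$, with $h$ applied coordinatewise. Moment matching gives $\int f^2=\mathrm{Var}\,q(z+\tau Z')$. By Chebyshev's inequality and \eqref{second}, given $Z=z$, the values $q(Y^0)$ and $q(Y^1)$ fail to have the sign of $\bar q(z)$ with probabilities at most $2\epsilon^2$ and $4\epsilon^2$, respectively. Removing the conditioning,
\[
P\big[I\{q_l(Y^1)\ge0\}\ne I\{q_l(Y^0)\ge0\}\big]\le2\epsilon+6\epsilon^2\le5\epsilon.
\]

\emph{Step 4: the $p$-value.} Averaging over $l$ gives $\E|\pv(Y^1)-\pv(Y^0)|\le5\epsilon=\varepsilon^2/2$, whatever the value of $B$. By Markov's inequality,
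\[
P\{\pv(Y^1)\le u\}\le P\{\pv(Y^0)\le u+\varepsilon\}+\varepsilon/2.
\]
Adding the total variation error from Step~1 completes the proof. The null and alternative laws used have Gaussian errors with variances $1+\tau^2$ and $1$.
\end{proof}

\end{document}
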